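\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Boundary stabilization of 2-D hyperbolic systems with relaxation: a proof by the drift of energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the boundary stabilization theorem of Yang and Yong. The theorem concerns linear constant-coefficient hyperbolic systems in a bounded planar domain which satisfy the structural stability condition and whose undamped variables drift in a common direction. We observe that a solution losing almost no energy is almost in equilibrium, so that the drift would carry its energy out of the domain. This replaces the construction of a strict Lyapunov function and the matrix inequality behind it. As in the original theorem, the existence of solutions is left to the general theory. The argument is illustrated with the linearized Saint-Venant equations.
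\end{abstract}

\noindent\textbf{Keywords:} Boundary stabilization, Hyperbolic relaxation systems, Energy method, First moment, Saint-Venant equations.

\section{Introduction}

Our subject is the exponential stabilization, by means of boundary conditions, of hyperbolic systems with relaxation in a bounded planar domain. The source term of such a system damps only some of the unknowns. In an open channel, for instance, friction acts on the velocity but not on the depth.

For one space dimension there is an extensive theory, built on backstepping \cite{KS} and on Lyapunov functions \cite{BC}. Systems satisfying the structural stability condition of \cite{Y99} were treated by Herty and Yong \cite{HY} and, with characteristic boundaries, by Yong \cite{Y19}.

In two dimensions, Yang and Yong \cite[Theorem 3.1]{YY} proved that such a system can be stabilized if its undamped variables drift in a common direction, which is described by two numbers $\alpha,\beta$ (assumptions (i)--(iii) below). Their Lyapunov function is the energy with the weight $K+\alpha x+\beta y$. Herty and Thein \cite[Theorem 4.1]{HT25} gave a second proof, with the weight $\exp((\alpha x+\beta y)/K)$, by reduction to the linear matrix inequality of \cite{HT24}. These are the proofs known to us, and they have the same central step. A quadratic form in all the unknowns has to be made negative definite, by absorbing the coupling between damped and undamped variables and then taking $K$ large. The recent papers \cite{Yang1,Yang2} also start from a matrix inequality of this kind.

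In this note we prove the theorem, under the same assumptions and with the same boundary condition, without that step. The idea is as follows. If a solution lost no energy, its damped variables would vanish. Its center of energy would then move with a definite speed in a fixed direction, which cannot go on for long in a bounded domain. The same reasoning applies to solutions which lose almost no energy, and the coupling terms simply tend to zero. Thus there is no matrix inequality to establish, no large constant to tune and no differential inequality to integrate. The block-diagonalization lemma \cite[Lemma 2.1]{YY} is not needed either. The proof also shows that a fixed fraction of the energy is lost in any time longer than the drift needs to cross the domain.

The ingredients have the following origins. Our multipliers $1$ and $\alpha x+\beta y$ are the two parts of the weight in \cite{Y19,YY}; what we change is to use them one after the other instead of combining them. Multiplier identities of this sort have been standard in decay problems since Morawetz \cite{M}. It is also classical to prove a loss of energy in a fixed time, often by contradiction, and then to iterate; see \cite{RT,BLR} and \cite[Appendix A]{HL}. A crossing time of the same form appears in the observability inequality of \cite{FTY}, where the drift condition is imposed on all the unknowns.

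\section{Preliminaries}\label{se2}

Let $\Omega\subset\mathbb R^2$ be a bounded domain with piecewise smooth boundary. We consider the system
\begin{equation}\label{sys}
U_t+A_1U_x+A_2U_y+\begin{pmatrix}0\\ eq\end{pmatrix}=0,
\qquad U=\begin{pmatrix}u\\ q\end{pmatrix}\in\mathbb R^{N-r}\times\mathbb R^r,
\end{equation}
in $[0,\infty)\times\Omega$, where $0<r<N$ and $A_1,A_2,e$ are constant real matrices. Let $a_i$ be the upper left $(N-r)\times(N-r)$ block of $A_i$. The assumptions of \cite{YY} are these.
\begin{enumerate}
\item[(i)] The matrices $A_0A_1$ and $A_0A_2$ are symmetric for some symmetric positive definite $A_0=\operatorname{diag}(X_1,X_2)$, partitioned like $U$.
\item[(ii)] The matrix $S=X_2e+e^\top X_2$ is positive definite.
\item[(iii)] For some $\alpha,\beta\in\mathbb R$, all eigenvalues of $a=\alpha a_1+\beta a_2$ are negative.
\end{enumerate}

We equip $\mathbb R^N$ with the inner product $\langle U,V\rangle=U^\top A_0V$ and its norm $|\cdot|$. By (i), $A_1$ and $A_2$ are self-adjoint. The energy
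$$
E(t)=\int_\Omega|U(t,x,y)|^2\,dx\,dy
$$
is equivalent to the square of the usual $L^2(\Omega)$-norm $\|U(t)\|$.

Put $A=\alpha A_1+\beta A_2$. Let $-c<0$ be the largest eigenvalue of $a$, and set
$$
\psi(x,y)=\alpha x+\beta y-\min_{\overline\Omega}(\alpha x+\beta y),\qquad R=\max_{\overline\Omega}\psi .
$$
Since $X_1a$, the upper left block of $A_0A$, is symmetric, the spectral theorem gives $u^\top X_1au\le-c\,u^\top X_1u$. In other words,
\begin{equation}\label{drift}
\langle AU,U\rangle\le -c|U|^2\qquad\text{whenever } q=0 .
\end{equation}

Next, let $(n_1,n_2)$ be the outward unit normal and $A_n=n_1A_1+n_2A_2$. This matrix may be singular, and its rank may vary along the boundary. The incoming variables are the components of $U$ along the eigenvectors of $A_n$ with negative eigenvalues. The boundary condition which proves the theorem in \cite{YY}, and which we use too, is
\begin{equation}\label{bc}
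\text{the incoming variables vanish on }\partial\Omega .
\end{equation}
It makes $U$ a sum of mutually orthogonal eigenvectors of $A_n$ with nonnegative eigenvalues. Hence
\begin{equation}\label{flux}
\langle A_nU,U\rangle\ge0\qquad\text{on }\partial\Omega .
\end{equation}

Solutions with $L^2$ data are understood in the usual strong sense of Friedrichs \cite{F}. Thus $U\in C([0,\infty);L^2(\Omega))$ is a solution if, for every $T$, it is the limit in $C([0,T];L^2(\Omega))$ of regular functions which satisfy the boundary condition and whose residuals in (\ref{sys}) tend to zero in $L^2((0,T)\times\Omega)$. Here regular means of class $H^1$ (Lipschitz continuous, if $\partial\Omega$ has cusps), so that Green's formula applies. Linear combinations and forward time translates of solutions are solutions.

\begin{remark}
In \cite{YY} the solvability of the mixed problem is taken from the general theory \cite{BS}. We do not reprove it, and our argument does not use it. When $\partial\Omega$ is smooth and $A_n$ has constant rank, every $U_0\in L^2(\Omega)$ gives a unique solution of (\ref{sys}), (\ref{bc}), and weak solutions are strong \cite{LP,R}. In any domain, the only calculus we apply to a solution is Green's formula for the energy with an affine weight, which is also the starting point in \cite{YY}.
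\end{remark}

\section{Main results}\label{se3}

The first assertion below is the theorem of Yang and Yong. The second is the form in which we prove it.

\begin{theorem}\label{t1}
Assume (i), (ii) and (iii). There are constants $C,\nu>0$ such that every solution of (\ref{sys}), (\ref{bc}) with initial data $U_0\in L^2(\Omega)$ satisfies
\begin{equation}\label{decay}
\|U(t)\|\le C\exp(-\nu t)\|U_0\|,\qquad t\ge0 .
\end{equation}
Moreover, for each $T>R/c$ there is $\theta\in(0,1)$ such that all these solutions satisfy
\begin{equation}\label{loss}
E(T)\le\theta E(0).
\end{equation}
\end{theorem}

The only tool is the ordinary energy inequality.

\begin{lemma}\label{l1}
Assume (i), and let $\varphi=\varphi(x,y)$ be affine and nonnegative on $\overline\Omega$. Every solution of (\ref{sys}), (\ref{bc}) satisfies, for all $T>0$,
\begin{equation}\label{energy}
\begin{aligned}
&\int_\Omega\varphi|U(T)|^2+\int_0^T\!\!\int_\Omega\varphi\,q^\top Sq\\
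&\qquad\le\int_\Omega\varphi|U(0)|^2+\int_0^T\!\!\int_\Omega\langle(\varphi_xA_1+\varphi_yA_2)U,U\rangle .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ first be a regular function which satisfies (\ref{bc}) and has residual $f$ in (\ref{sys}). The inner product of the equation with $2\varphi U$ is
\begin{multline*}
(\varphi|U|^2)_t+(\varphi\langle A_1U,U\rangle)_x+(\varphi\langle A_2U,U\rangle)_y+\varphi\,q^\top Sq\\
=\langle(\varphi_xA_1+\varphi_yA_2)U,U\rangle+2\varphi\langle f,U\rangle .
\end{multline*}
Integrate over $(0,T)\times\Omega$ and drop the boundary term $\int_0^T\!\int_{\partial\Omega}\varphi\langle A_nU,U\rangle$, which is nonnegative by (\ref{flux}). The resulting inequality passes to the limit in the definition of a solution, where $f\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{energy}) with $\varphi=1$, applied to time translates, $E$ is nonincreasing. Fix $T>R/c$. If (\ref{loss}) holds for no $\theta<1$, there are solutions $U_j=(u_j,q_j)$ with
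$$
E_j(0)=1,\qquad E_j(T)\to1 .
$$
Then $E_j\to1$ uniformly on $[0,T]$. By (\ref{energy}) with $\varphi=1$ and by (ii), we also have $q_j\to0$ in $L^2((0,T)\times\Omega)$.

Now take $\varphi=\psi$. The left side of (\ref{energy}) is nonnegative and $\psi\le R$, so
\begin{equation}\label{key}
0\le R+\int_0^T\!\!\int_\Omega\langle AU_j,U_j\rangle
\le R-c\int_0^TE_j(t)\,dt+o(1).
\end{equation}
The second inequality follows from (\ref{drift}): since $U_j$ is bounded in $L^2((0,T)\times\Omega)$, every term of $\langle AU_j,U_j\rangle+c|U_j|^2$ containing a factor $q_j$ has integral $o(1)$. Letting $j\to\infty$ gives $0\le R-cT$, a contradiction. This proves (\ref{loss}).

Applying (\ref{loss}) on successive intervals of length $T$, we get
$$
E(t)\le\theta^{\lfloor t/T\rfloor}E(0)\le\theta^{t/T-1}E(0).
$$
This is (\ref{decay}) with $\nu=-(\ln\theta)/(2T)$.
\end{proof}

The proof of the theorem ends here. The following remarks are supplements.

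\begin{remark}
The constants can be made explicit. Let $m$ be the operator norm of $B=A+cI$ with respect to $|\cdot|$, and let $\kappa>0$ satisfy $S\ge\kappa X_2$. With $\bar U=(u,0)$, inequality (\ref{drift}) gives
$$
\langle BU,U\rangle\le\langle B(U-\bar U),U+\bar U\rangle\le2m\,|U|\,(q^\top Sq/\kappa)^{1/2}.
$$
If $E(0)=1$ and $E(T)=1-\delta$, the Cauchy--Schwarz inequality therefore turns (\ref{key}) into $0\le R-cT(1-\delta)+2m\sqrt{T\delta/\kappa}$. As $\delta\le\sqrt\delta$, we may take
$$
\theta=1-\left(\frac{cT-R}{cT+2m\sqrt{T/\kappa}}\right)^2 .
$$
\end{remark}

\begin{remark}
The threshold $R/c$ involves neither the relaxation matrix nor the coupling between $u$ and $q$, and it cannot be lowered in general. Consider $u_t-u_x=0$, $q_t=-q$ on the unit square, with $(\alpha,\beta)=(1,0)$ and $R=c=1$. For $T<1$, choose a nonzero smooth function $g$ with support in $(T,1)$. Then $u=g(x+t)$, $q=0$ satisfies (\ref{bc}), and $E(T)=E(0)$.
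\end{remark}

\begin{remark}\label{other}
Condition (\ref{bc}) entered only through the two inequalities
\begin{equation}\label{two}
\int_{\partial\Omega}\varphi\langle A_nU,U\rangle\,d\ell\ge0,\qquad\varphi=1\ \text{ and }\ \varphi=\psi .
\end{equation}
Hence Theorem \ref{t1} holds for every homogeneous linear time-independent boundary condition, local or not, which implies (\ref{two}).
\end{remark}

\section{Application to the Saint-Venant equations}

We use Remark \ref{other} to recover the stabilization of the channel $\Omega=(0,L)\times(0,1)$ by the control laws of \cite[Section 4]{YY}. Let the steady flow have velocity $(W,0)$ and wave speed $\gamma$, with $0<W<\gamma$. The deviations $h$ of the rescaled depth and $(w,v)$ of the velocity obey the linearized equations
\begin{align*}
h_t+Wh_x+\gamma(w_x+v_y)&=0,\\
w_t+Ww_x+\gamma h_x&=-kw+lv,\\
v_t+Wv_x+\gamma h_y&=-lw-kv,
\end{align*}
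with friction coefficient $k>0$ and Coriolis coefficient $l$. Assumptions (i)--(iii) hold with $u=h$, $q=(w,v)$, $A_0=I$ and $(\alpha,\beta)=(-1,0)$. Thus $c=W$, $\psi=L-x$ and $R=L$.

The banks are walls, on which $v=0$, apart from a spillway $(L/3,2L/3)\times\{0\}$. At the two ends of the channel and on the spillway, the laws of \cite{YY} read
\begin{align*}
h-w&=k_1(h+w)&&\text{at }x=L,\\
h+w&=k_2(h-w)&&\text{at }x=0,\\
h+v&=k_3(h-v)&&\text{on the spillway},\\
v(t,0,y)&=k_4\,(h-v)\big(t,\tfrac L3(1+y),0\big)&&\text{for }0<y<1 .
\end{align*}
Suppose that
\begin{equation}\label{gains}
k_1^2\le\frac{\gamma+W}{\gamma-W},\qquad k_2^2\le\frac{\gamma-W}{\gamma+W},\qquad 18Wk_4^2\le\gamma L(1-k_3^2).
\end{equation}

The boundary flux is
\begin{align*}
\langle A_nU,U\rangle
={}&n_1\Big[\frac{\gamma+W}2(h+w)^2-\frac{\gamma-W}2(h-w)^2\Big]\\
&+n_1Wv^2+n_2\,\frac\gamma2\big[(h+v)^2-(h-v)^2\big].
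\end{align*}
It vanishes on the walls. Its first line is nonnegative at both ends by the conditions on $k_1$ and $k_2$, and $n_1Wv^2\ge0$ at $x=L$. There remain the spillway and the term $-Wv^2$ at $x=0$.

Let $\varphi$ be $1$ or $L-x$, and let $\varphi_0$ be its value at $x=0$. In both cases $\varphi\ge\varphi_0/3$ on the spillway. Therefore
$$
\int_{\partial\Omega}\varphi\langle A_nU,U\rangle\,d\ell
\ge\varphi_0\Big[\frac{\gamma(1-k_3^2)}6-\frac{3Wk_4^2}L\Big]\int_{L/3}^{2L/3}(h-v)^2(t,x,0)\,dx\ge0 ,
$$
which is (\ref{two}). Consequently, under (\ref{gains}) the solutions decay exponentially for every $k>0$. They lose a fixed fraction of their energy in any given time longer than $L/W$, the time the steady flow takes to pass through the channel.

\section{Concluding remarks}

We have derived the theorem of Yang and Yong from the balance laws for the energy and for its first moment. Assumption (ii) is used in the first and assumption (iii) in the second, and the two never have to be weighed against each other. The dimension plays no role: in $\mathbb R^d$ one replaces $\alpha x+\beta y$ by $\sum_i\alpha_ix_i$ and assumes (iii) for $\sum_i\alpha_ia_i$. The strict Lyapunov functions of \cite{YY,HT25} remain useful for other purposes, such as the quasilinear problems of \cite{Yang2}, but the linear theorem does not need them.

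\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BC} G. Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{BS} S. Benzoni-Gavage and D. Serre. \emph{Multi-dimensional Hyperbolic Partial Differential Equations: First-order Systems and Applications}. Oxford University Press, 2006.

\bibitem{FTY} G. Floridia, H. Takase and M. Yamamoto. A Carleman estimate and an energy method for a first-order symmetric hyperbolic system. arXiv:2110.12465, 2021.

\bibitem{F} K. O. Friedrichs. Symmetric positive linear differential equations. \emph{Comm. Pure Appl. Math.}, 11:333--418, 1958.

\bibitem{HL} D. Han-Kwan and M. L\'eautaud. Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium. arXiv:1401.8227, 2014.

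\bibitem{HT24} M. Herty and F. Thein. Boundary feedback control for hyperbolic systems. \emph{ESAIM Control Optim. Calc. Var.}, 30:71, 2024.

\bibitem{HT25} M. Herty and F. Thein. On the relation between approaches for boundary feedback control of hyperbolic systems. \emph{European J. Control}, 82:101182, 2025. Numbering as in arXiv:2401.14137.

\bibitem{HY} M. Herty and W.-A. Yong. Feedback boundary control of linear hyperbolic systems with relaxation. \emph{Automatica}, 69:12--17, 2016.

\bibitem{KS} M. Krstic and A. Smyshlyaev. \emph{Boundary Control of PDEs: A Course on Backstepping Designs}. SIAM, 2008.

\bibitem{LP} P. D. Lax and R. S. Phillips. Local boundary conditions for dissipative symmetric linear differential operators. \emph{Comm. Pure Appl. Math.}, 13:427--455, 1960.

\bibitem{M} C. S. Morawetz. The decay of solutions of the exterior initial-boundary value problem for the wave equation. \emph{Comm. Pure Appl. Math.}, 14:561--568, 1961.

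\bibitem{R} J. Rauch. Symmetric positive systems with boundary characteristic of constant multiplicity. \emph{Trans. Amer. Math. Soc.}, 291:167--187, 1985.

\bibitem{RT} J. Rauch and M. Taylor. Exponential decay of solutions to hyperbolic equations in bounded domains. \emph{Indiana Univ. Math. J.}, 24:79--86, 1974.

\bibitem{Yang1} H. Yang. Exponential turnpike in optimal boundary control of multi-dimensional first-order hyperbolic systems. arXiv:2609.14601, 2026.

\bibitem{Yang2} H. Yang. Boundary stabilization of multi-dimensional first-order quasilinear hyperbolic systems. arXiv:2610.13577, 2026.

\bibitem{YY} H. Yang and W.-A. Yong. Feedback boundary control of 2-D hyperbolic systems with relaxation. arXiv:2310.09707, 2023.

\bibitem{Y99} W.-A. Yong. Singular perturbations of first-order hyperbolic systems with stiff source terms. \emph{J. Differential Equations}, 155:89--132, 1999.

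\bibitem{Y19} W.-A. Yong. Boundary stabilization of hyperbolic balance laws with characteristic boundaries. \emph{Automatica}, 101:252--257, 2019.

\end{thebibliography}

\end{document}
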